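\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\Cl}[2][T]{[#2]_{#1}}
\newcommand{\ET}[2][T]{\mathrm{E}_{#1}(#2)}
\newcommand{\half}[1]{{}^{0.5\!}/#1}

\begin{document}

\title{A short proof of the minimality criterion\\
  for sets of graded attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of Vychodil's criterion for a finite set of graded
  if-then rules to have the least size among all equivalent sets. As in the
  original result, there are finitely many attributes and truth degrees, and
  the rules are interpreted using globalization. The proof uses only the
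  counter-models which show that the given rules are non-redundant, and the
  fact that models are closed under intersection. We also recover the
  quadratic bound on the time of minimization, by an algorithm which makes
  a single pass through the rules.
\end{abstract}

\section{Introduction}\label{sec:intro}
If-then rules between sets of attributes occur in databases as functional
dependencies, in logic as Horn formulas, and in data analysis as attribute
implications. In each of these areas one wants to express a given set of rules
by as few rules as possible. We consider this problem for \emph{graded} rules
\begin{align*}
  \bigl\{{}^{a_1\!}/y_1,\ldots,{}^{a_p\!}/y_p\bigr\} \I
  \bigl\{{}^{b_1\!}/z_1,\ldots,{}^{b_q\!}/z_q\bigr\},
\end{align*}
whose degrees come from a finite residuated lattice. Under the semantics given
by globalization, such a rule demands that each $z_j$ reach the degree $b_j$
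whenever each $y_i$ reaches the degree $a_i$.

In this setting, Vychodil~\cite[Corollary 16 and Theorem 19]{Vy:Min} proved
that a finite non-redundant set of rules is minimal iff it has no two
distinct rules $A \I B$ and $C \I D$ such that $A$ and $C$ are equivalent and
$A \I C$ is directly provable. He derived a polynomial-time minimization
algorithm from this criterion. With two truth degrees, the criterion is Maier's
theorem on minimum covers~\cite{Mai:Min}. The subject of this paper is a simpler
proof of these results.

The earlier arguments follow two lines, cf.~\cite{BCM:Approx}. The first is
that of Maier and Vychodil. It compares the given set with a minimal one, class
by class of equivalent antecedents. For that purpose one shows that the classes
correspond to each other, that direct provability is transitive and is the same
for equivalent sets of rules, and that it leads from each antecedent of one set
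to an antecedent of the other. In~\cite{Vy:Min} this takes Theorems 2, 4, 8, 11
and Lemmas 10, 14, before the counting starts.

The second line goes through the Guigues--Duquenne base~\cite{GuDu}, which was
related to Maier's theorem by Wild~\cite{Wi:Th}; see also Day~\cite{Day}. Here
one identifies direct provability with a quasi-closure operator, introduces
pseudo-closed sets, and proves both that they yield a base and that every base
needs a rule for each of them~\cite[Section 3.2]{Wi:Joy}. Related results are
Shock's theorem that a non-redundant set with saturated consequents is
minimal~\cite{Sh}, and the min-max theorem of Boros, \v{C}epek, and
Makino~\cite{BCM:Dual}, which was reproved by B\'erczi and
B\'erczi-Kov\'acs~\cite{BB}. These give a minimal set or its size. To get the
criterion from them, one must still find the two rules in the set as it
was given.

Our proof finds the two rules at once. Each rule of a non-redundant set has
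a least counter-model which satisfies the remaining rules. If there is a smaller
equivalent set, then two of these counter-models violate the same rule of it.
Their intersection shows that the two corresponding rules can be merged.
We need no matching of classes, no invariance or transitivity of direct
provability, no saturation, and no pseudo-closed sets. Direct provability
enters only through one short lemma which unfolds its definition.

The counting device is not ours. Assigning violated rules to counter-models,
and using intersections to see that the assignment is injective, is the usual
way to prove that the Guigues--Duquenne base is minimal~\cite{GaWi}. Families
of counter-models also underlie the lower bounds in~\cite{BB,BCM:Dual,HeKl}.
For non-redundant sets with saturated consequents, the counter-models we use are
known to be the pseudo-closed sets; see~\cite{Vy:Wit} for the graded case.
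These works are the closest to ours. What we add is the observation that the
device applies to an arbitrary non-redundant set without any preparation, and
that a failure of injectivity is itself a pair of rules to be merged.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:results} proves
the criterion and then treats the algorithm.

\section{Preliminaries}\label{sec:prelim}
We work under the assumptions of~\cite{Vy:Min}. Throughout, $\mathbf{L}$ is
a finite residuated lattice with support $L$, and $Y$ is a finite non-empty set
of attributes. Maps $A\colon Y \to L$ are called $\mathbf{L}$-sets. Ordered
pointwise, they form a complete lattice $L^Y$, whose order, meet, and join we
denote by $\subseteq$, $\cap$, and $\cup$. We write an $\mathbf{L}$-set as the
list of its entries ${}^{a\!}/y$ with $a = A(y) \ne 0$, and we abbreviate
${}^{1\!}/y$ to $y$.

A \emph{graded attribute implication}, or a \emph{formula}, is an expression
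$A \I B$ with antecedent $A \in L^Y$ and consequent $B \in L^Y$. By
a \emph{theory} we mean a finite set of formulas. The hedge is always
\emph{globalization}. Thus $A \I B$ is true to degree $1$ in $M \in L^Y$ unless
\begin{align*}
  A \subseteq M \quad\text{and}\quad B \nsubseteq M.
\end{align*}
In that case we say that $M$ \emph{violates} $A \I B$; otherwise $M$
\emph{satisfies} it. A~\emph{model} of a theory satisfies all its formulas.
Two facts are immediate from the definition:
\begin{itemize}
\item[(a)] any intersection of models of a theory is a model of that theory;
\item[(b)] if $M$ and $N$ both violate a formula, then so does $M \cap N$.
\end{itemize}
By (a), there is a least model of $T$ containing $A$. It is denoted by $\Cl{A}$
and called the \emph{closure} of $A$. If $S \subseteq T$, then $\Cl{A}$ is
a model of $S$, and so $\Cl[S]{A} \subseteq \Cl{A}$.

The criterion is stated in~\cite{Vy:Min} in terms of provability $\vdash$ in an
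Armstrong-style system. We need the completeness of that system only to
translate the statement, and the reader may take it as the definition
of $\vdash$.

\begin{theorem}[completeness, see~\cite{BeVy:AD}]\label{th:compl}
  For finite $\mathbf{L}$ and $Y$, any theory $T$, and any $A,B \in L^Y$, we
  have $T \vdash A \I B$ iff $B \subseteq \Cl{A}$. \qed
\end{theorem}

Two theories are \emph{equivalent} if they prove the same formulas. By
Theorem~\ref{th:compl} this means that they have the same closures or, since
the models are the fixed points of the closure, the same models. A theory $T$
is \emph{minimal} if $|T| \leq |S|$ for every equivalent $S$. It is
\emph{non-redundant} if $T \setminus \{\varphi\} \nvdash \varphi$ for every
$\varphi \in T$.

We write $A \equiv_T C$ if $T \vdash A \I C$ and $T \vdash C \I A$, and we put
\begin{align*}
  \ET{A} = \{C \I D \in T \mid A \equiv_T C\}.
\end{align*}
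Finally, $A \I C$ is \emph{directly provable}, written $T \Vdash A \I C$, if
$T \setminus \ET{A} \vdash A \I C$.

\section{Results}\label{sec:results}
In this section, $\varphi$ always stands for $A \I B$ and $\psi$ for $C \I D$.
The \emph{witness} of $\varphi \in T$ is the $\mathbf{L}$-set
\begin{align*}
  W_\varphi = \Cl[T \setminus \{\varphi\}]{A}.
\end{align*}
It is a model of $T \setminus \{\varphi\}$, and
$A \subseteq W_\varphi \subseteq \Cl{A}$. By definition, $T$ is non-redundant
iff $W_\varphi$ violates $\varphi$ for every $\varphi \in T$.

Our first observation is a weak semantic form of~\cite[Theorem 2]{Vy:Min}.

\begin{lemma}\label{le:meet}
  If $\varphi \in T$ and $X \subseteq W_\varphi$, then $A \subseteq \Cl{X}$ or
  $\Cl{X} \subseteq W_\varphi$.
\end{lemma}
\begin{proof}
  By (a), $W_\varphi \cap \Cl{X}$ is a model of $T \setminus \{\varphi\}$. If
  $A \nsubseteq \Cl{X}$, it satisfies $\varphi$ as well. It is then a model of
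  $T$ containing $X$, so it contains $\Cl{X}$.
\end{proof}

\begin{definition}\label{def:abs}
  For distinct $\varphi,\psi \in T$, we say that $\psi$ \emph{absorbs}
  $\varphi$ if $C \subseteq W_\varphi$ and $A \subseteq \Cl{C}$.
\end{definition}

Such formulas can be merged, just as in~\cite{Mai:Min}
and~\cite[Theorem 12]{Vy:Min}.

\begin{lemma}\label{le:merge}
  If $\psi$ absorbs $\varphi$ in $T$, then
  $T' = (T \setminus \{\varphi,\psi\}) \cup \{C \I B \cup D\}$ is equivalent
  to $T$.
\end{lemma}
\begin{proof}
  A model of $T$ which contains $C$ contains $\Cl{C} \supseteq A$, and hence
  $B \cup D$. So every model of $T$ is a model of $T'$. Conversely, a model $M$
  of $T'$ satisfies $\psi$, so it is a model of $T \setminus \{\varphi\}$. If
  $A \subseteq M$, then $C \subseteq W_\varphi \subseteq M$, and therefore
  $B \subseteq M$. Thus $M$ satisfies $\varphi$ too.
\end{proof}

The next lemma is the only place where we reason about direct provability.

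\begin{lemma}\label{le:direct}
  A formula $\varphi \in T$ is absorbed by some formula of $T$ iff there is
  $\psi \in T \setminus \{\varphi\}$ with $A \equiv_T C$ and $T \Vdash A \I C$.
\end{lemma}
\begin{proof}
  Put $E = \ET{A}$ and $Q = \Cl[T \setminus E]{A}$. The second condition says
  that $Q$ contains the antecedent of a formula in $E \setminus \{\varphi\}$.
  Since $W_\varphi \subseteq \Cl{A}$, the first says the same about $W_\varphi$.
  As $\varphi \in E$, we have $Q \subseteq W_\varphi$, so the second condition
  implies the first. If the second fails, then $Q$ satisfies all of
  $E \setminus \{\varphi\}$ vacuously and is therefore a model of
  $T \setminus \{\varphi\}$. Hence $Q = W_\varphi$, and the first fails too.
\end{proof}

We can now prove the criterion of~\cite{Vy:Min}, which is the equivalence of
(i) and (iii) below.

\begin{theorem}\label{th:main}
  Let $\mathbf{L}$ and $Y$ be finite and let the hedge be globalization. For
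  a finite theory $T$, the following conditions are equivalent:
  \begin{itemize}
  \item[\rm (i)] $T$ is minimal;
  \item[\rm (ii)] $T$ is non-redundant and no formula of $T$ absorbs another;
  \item[\rm (iii)] $T$ is non-redundant and has no distinct formulas $A \I B$
    and $C \I D$ with $A \equiv_T C$ and $T \Vdash A \I C$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Conditions (ii) and (iii) are equivalent by Lemma~\ref{le:direct}. If (ii)
  fails, we get a smaller equivalent theory by deleting a redundant formula or
  by Lemma~\ref{le:merge}. So (i) implies (ii).

  Assume (ii) and let $S$ be equivalent to $T$. For each $\varphi \in T$, the
  witness $W_\varphi$ is not a model of $T$, so it violates some formula
  $\sigma(\varphi) \in S$. It suffices to show that $\sigma\colon T \to S$ is
  injective.

  Suppose that $\varphi \ne \psi$ and that $W_\varphi$ and $W_\psi$ both violate
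  $G \I H \in S$. By (b), $W_\varphi \cap W_\psi$ is not a model of $S$, hence
  not of $T$. By (a), it is a model of $T \setminus \{\varphi,\psi\}$. So it
  violates $\varphi$ or $\psi$, and by symmetry we may assume that it violates
  $\psi$. In particular, $C \subseteq W_\varphi$.

  Since $G \subseteq W_\psi \subseteq \Cl{C}$ and $\Cl{C}$ is a model of $S$, we
  have $H \subseteq \Cl{C}$. But $H \nsubseteq W_\varphi$, so
  $\Cl{C} \nsubseteq W_\varphi$, and Lemma~\ref{le:meet} gives
  $A \subseteq \Cl{C}$. Thus $\psi$ absorbs $\varphi$, contrary to (ii).
\end{proof}

\begin{example}\label{ex:1}
  Let $L = \{0,0.5,1\}$ and $Y = \{x,y,z\}$, and let $T$ consist of
  \begin{align*}
    \varphi_1 &= \{x\} \I \{z\}, &
    \varphi_2 &= \{z\} \I \{x,\half{y}\}, &
    \varphi_3 &= \{x,\half{y}\} \I \{y\}.
  \end{align*}
  The witnesses are $\{x\}$, $\{z\}$, and $\{x,\half{y},z\}$, so $T$ is
  non-redundant. It is equivalent to
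  $S = \bigl\{\{x\} \I \{y,z\},\ \{z\} \I \{x\}\bigr\}$. The first and the third
  witness both violate $\{x\} \I \{y,z\}$, and their intersection $\{x\}$
  violates $\varphi_1$. As the proof predicts, $\varphi_1$ absorbs $\varphi_3$.
  The formula $\varphi_2$ also absorbs $\varphi_3$, although
  $\{x,\half{y}\} \I \{z\}$ is not directly provable. So the two conditions of
  Lemma~\ref{le:direct} need not be met by the same formulas.
\end{example}

\begin{remark}
  The correspondence of classes, which precedes the criterion
  in~\cite{Vy:Min}, is now a by-product. Let $T$ be non-redundant, let $S$ be
  equivalent to it, and choose $\sigma$ as above. If $\sigma(\varphi)$ is
  $G \I H$, then $G \subseteq W_\varphi \subseteq \Cl{A}$. Moreover, $H$ is
  contained in $\Cl{G}$ but not in $W_\varphi$, so $A \subseteq \Cl{G}$ by
  Lemma~\ref{le:meet}. Hence $A \equiv_T G$. Thus $\sigma$ maps $\ET{X}$ into
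  $\ET[S]{X}$ for every $X \in L^Y$, and it does so injectively if $T$ is
  minimal. This gives~\cite[Theorems 4 and 18]{Vy:Min}.
\end{remark}

Theorem~\ref{th:main} already yields a polynomial algorithm: delete and merge
formulas for as long as possible. To obtain the quadratic bound
of~\cite{Vy:Min}, we show that one pass is enough.

First, replace all formulas which share an antecedent by a single one, taking
the union of their consequents, and store $\Cl{C}$ for each antecedent $C$.
Then visit each antecedent $A$ once, in any order. Let $\varphi$ be the formula
of the current theory with antecedent $A$. Compute $W_\varphi$ in the current
theory and do the following:
\begin{enumerate}
\item If $B \subseteq W_\varphi$, delete $\varphi$.
\item Otherwise, if $\varphi$ is absorbed, choose one $C \I D$ which absorbs
  it, delete $\varphi$, and replace $D$ by $B \cup D$.
\item Otherwise, keep $\varphi$.
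\end{enumerate}
The \emph{length} of a theory is the total number of entries ${}^{a\!}/y$ in
its formulas. We ignore attributes which do not occur in the theory, and we
count a comparison or a join of two degrees as one step.

\begin{theorem}\label{th:alg}
  Under the assumptions of Theorem~\ref{th:main}, the algorithm transforms
  a theory $T$ of length $n \geq 1$ into an equivalent minimal theory in time
  $O(n^2 l)$, where $l = |L|$.
\end{theorem}
\begin{proof}
  Every modification preserves equivalence, in case 2 by Lemma~\ref{le:merge}.
  So the closures never change. Let $U$ be the output and let
  $A \I B' \in U$. When $A$ was visited, we kept a formula $A \I B$ with
  $B \subseteq B'$, and its witness $W$ at that time did not contain $B$.

  Let $C \I D$ be any other formula of $U$ with $C \subseteq W$. Then $C$ was an
  antecedent at that visit too, and $A \nsubseteq \Cl{C}$ because case 2 did not
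  apply. Lemma~\ref{le:meet}, used for the theory current at the visit, gives
  $D \subseteq \Cl{C} \subseteq W$. Hence $W$ is a model of
  $U \setminus \{A \I B'\}$, and so it contains the witness $W'$ of $A \I B'$
  in $U$. It follows that $B' \nsubseteq W'$, and that $A \nsubseteq \Cl{C}$ for
  every other antecedent $C \subseteq W'$ of $U$. Thus $U$ satisfies (ii) of
  Theorem~\ref{th:main} and is minimal.

  For the running time, put $m = |T| \leq n+1$ and note that the length of the
  theory never grows. A closure is computed in time $O(nl)$ by the usual
  counter method~\cite{BeBe,BeVy:Lin}, as follows. Start with $M = A$. For each
  formula, count the entries ${}^{a\!}/y$ of its antecedent with
  $a \nleq M(y)$, and join its consequent to $M$, once, when the count is zero.
  The entries for $y$ are re-examined only when $M(y)$ increases, which happens
  fewer than $l$ times.

  We compute at most $2m$ closures and store them as arrays. Combining the
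  formulas with equal antecedents costs $O(mn)$. At the visit of an antecedent
  $A$ with $k$ entries, all tests $A \subseteq \Cl{C}$ together cost
  $O(m(k+1))$, while the other tests and the update cost $O(n)$. Summed over
  the visits, this is $O(mn)$. The total is $O(mnl)$, and hence $O(n^2 l)$.
\end{proof}

\begin{example}
  Run the algorithm on the theory from Example~\ref{ex:1}, in the order
  $\varphi_1,\varphi_2,\varphi_3$. The witnesses $\{x\}$ and $\{z\}$ contain no
  antecedent but their own, so $\varphi_1$ and $\varphi_2$ are kept. Merging
  $\varphi_3$ into $\varphi_1$ gives the minimal theory
  $\bigl\{\{x\} \I \{y,z\},\ \{z\} \I \{x,\half{y}\}\bigr\}$.
\end{example}

\subsubsection*{Conclusion}
The minimality criterion follows by counting the witnesses of non-redundancy.
Its proof uses nothing about $L^Y$ except that it is a complete lattice. So the
criterion also holds for finite theories over an infinite complete
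$\mathbf{L}$, provided that $T \vdash A \I B$ is read as $B \subseteq \Cl{A}$.
Globalization, on the other hand, is essential to the argument: we use that
a formula is satisfied by every $\mathbf{L}$-set which does not contain its
antecedent. We make no claim about other hedges.

\end{document}
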